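# Hypervolume Subset Selection in Fixed Dimensions: Lower Bounds for Order-Based Linear Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hypervolume subset selection, $k$ out of $n$ nondominated points are chosen so as to dominate the largest volume. For two dimensions, Kuhn et al. gave an exact linear program with $\mathcal O(n^2)$ inequalities whose feasible region depends only on how the points are sorted in each coordinate. This article bounds the worst-case size of all exact formulations with this property, without complexity assumptions. Quadratic size is optimal in two dimensions for $2\le k\le n/2$. In three dimensions, the optimal size is $n^{\Theta(\sqrt k)}$ for large $k\le n^{1-\varepsilon}$. When both $k$ and $n/k$ tend to infinity, four dimensions require size $\binom nk^{1/5-o(1)}$. The main result is that, in the same regime, for every $\varepsilon>0$ some fixed dimension requires size $\binom nk^{1-\varepsilon}$. There, the trivial program with one variable per subset is nearly optimal. Conversely, every fixed dimension admits an exponent below 1.

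## 1 Introduction

The hypervolume indicator rates a set of objective vectors by the volume it dominates. The hypervolume subset selection problem (HSSP) asks for the best $k$ out of $n$ such vectors in $\mathbb R^d$.

For $d=2$, Kuhn, Fonseca, Paquete, Ruzika and Figueira [16] gave two formulations: an integer program with an integral linear relaxation, and a shortest path problem with a prescribed number of arcs. The second leads to an $\mathcal O(n(k+\log n))$ algorithm, a bound found independently in [5]. The path algorithm of Chi and Lian [8] now gives $\mathcal O(n\log n)$. Kuhn et al. close with small examples on which their two constructions fail for $d=3$. These examples leave open whether further variables, inequalities or arcs could repair them, and at what cost.

Bringmann, Cabello and Emmerich [4] proved NP-hardness for $d=3$. They also gave an $n^{\mathcal O(\sqrt k)}$ algorithm for $d=3$ and an approximation scheme for every fixed $d$. Integer programs for more objectives appear in [14], and rounding of linear relaxations for related coverage problems is studied in [1]. We know of no earlier lower bound on the size of linear formulations of the HSSP.

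Both formulations in [16] are *order-based*: the sorted order of the points determines the feasible region, and the coordinates enter only the objective. Let $\mathrm{lp}_d(n,k)$ be the number of inequalities that an exact order-based formulation needs in the worst case (Definition 3). We prove the following bounds, where $\varepsilon>0$ is arbitrary and $c_d>0$ depends only on $d$.

| Dimension | Bound on $\mathrm{lp}_d(n,k)$ | Range |
|---|---|---|
| $2$ | $\Theta(n^2)$ | $2\le k\le n/2$ |
| $3$ | between $(n/k)^{\sqrt k/92}$ and $n^{\mathcal O(\sqrt k)}$ | $529\le k\le n/2$ |
| $d\ge4$ | at least $\binom nk^{1/5-o(1)}$ | $k,\ n/k\to\infty$ |
| $d\ge d(\varepsilon)$ | at least $\binom nk^{1-\varepsilon}$ | $k,\ n/k\to\infty$ |
| fixed $d$ | at most $\binom nk^{1-c_d+o(1)}$ | $k,\ n/k\to\infty$ |

The fourth line is the main result. It shows that the best exponent tends to that of complete enumeration as the dimension grows. The fifth line shows that no fixed dimension attains this limit.

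Our model of formulations follows Chan et al. [7], and the link to nonnegative rank is due to Yannakakis [21]. We use a submatrix of the unique disjointness matrix of Fiorini et al. [11]; see [12] for a use of their result with a cardinality parameter. Known bounds for this matrix [2, 3, 15] do not have a sharp constant in the exponent. We refine the entropy method of [2, 3] to obtain a bound that is nearly sharp over large alphabets and holds for every set of columns. Our three-dimensional instances combine a triangular lattice, as in [4], with the grid tiling pattern of Marx [19]. Staircase constructions related to those in Section 5 occur in lower bounds for computing volumes [13].

Section 2 defines the model and settles the planar case. Section 3 proves the rank bound. Section 4 treats three and four dimensions, and Section 5 proves the main result. Section 6 gives the upper bounds, and Section 7 lists open questions.

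## 2 Terminology and Basic Results

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. The reference point is the origin.

**Definition 1 (HSSP):**
An *instance* is a list $N=(z^1,\dots,z^n)$ of distinct, mutually nondominated points in $\mathbb R^d_{>0}$. For $A\subseteq[n]$, let $S_N(A)$ be the volume of $\bigcup_{i\in A}[0,z^i]$. The HSSP asks for the maximum of $S_N(A)$ over all $k$-subsets $A$.

**Definition 2 (Order Type):**
An *order type* consists of $d$ linear orders $<_1,\dots,<_d$ on $[n]$. An instance has this type if $i<_aj$ implies $z^i_a\le z^j_a$.

**Definition 3 (Formulation):**
An *exact order-based formulation* for an order type and a cardinality $k$ consists of

- a polyhedron $Q$,
- a point $x^A\in Q$ for every $k$-subset $A$, and
- an affine function $w_N$ for every instance $N$ of this type,

such that $w_N(x^A)=S_N(A)$ for all $A$, and $\max_Qw_N=\max_AS_N(A)$. Its *size* is the number of inequalities describing $Q$. Variables and equations are not counted. We define $\mathrm{lp}_d(n,k)$ as the maximum, over all order types, of the least size.

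**Observation 4:**
The program $(LP_k)$ of [16] shows that $\mathrm{lp}_2(n,k)=\mathcal O(n^2)$. The simplex with one vertex per subset shows that $\mathrm{lp}_d(n,k)\le\binom nk$. The model also covers exact $(k+1)$-link path formulations in which the digraph $(V,E)$ and the path of each subset depend only on the order type. Indeed, unit flows through $k+1$ layers of arcs give a formulation of size $(k+1)|E|$.

**Lemma 5 (Slacks [21]):** *For a formulation of size $r$, there are $r+1$ nonnegative functions on the $k$-subsets, one of them the constant 1, with the following property. If $N$ has the given type and $V\ge\max_AS_N(A)$, then $V-S_N$ is a nonnegative combination of these functions.*

Proof:
By the affine Farkas lemma, $V-w_N$ agrees on $Q$ with a nonnegative combination of 1 and the slacks of the $r$ inequalities. Evaluate at the points $x^A$. □

**Theorem 6:** *For $2\le k\le n$, we have $\mathrm{lp}_2(n,k)\ge\lfloor(n-k+1)^2/4\rfloor-1$.*

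Proof:
Sort the points by their first coordinate. The decomposition in [16] gives
$$S_N(A)=\sum_{j\le i}a_jb_i\,\mathbf 1[A\cap\{j,\dots,i\}\ne\emptyset],$$
where the coordinate gaps $a_j,b_i$ are arbitrary positive numbers. The monomials $a_jb_i$ are linearly independent. Hence the span of the functions in Lemma 5 contains, for every interval, the indicator that $A$ misses it.

Put $p=n-k+2$ and $c=\lceil p/2\rceil$, and consider the $\lfloor(p-1)^2/4\rfloor$ pairs $(u,v)$ with $1\le u<c<v\le p$. For two such pairs, the set $\{u,v,p+1,\dots,n\}$ misses $\{u'+1,\dots,v'-1\}$ exactly if $u\le u'$ and $v'\le v$. The resulting matrix is triangular with unit diagonal, so these indicators are linearly independent. □

The *nonnegative rank* $\mathrm{rk}_+(\Phi)$ is the least number of nonnegative rank-one matrices with sum $\Phi$.

**Definition 7 (Encoding):**
A finite nonnegative matrix $\Phi=(\Phi_T(b))$ has a *$(d,n,k)$-encoding* if the following exist for every $\zeta>0$: a number $\kappa>0$, numbers $V_T$, $k$-subsets $A_b$, and instances $N_T$ of $n$ points in $\mathbb R^d$ with a common order type, such that
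$$S_{N_T}(A)\le V_T+\kappa\zeta\quad\text{for all $T$ and all $k$-subsets }A,\tag{1}$$
$$|V_T-S_{N_T}(A_b)-\kappa\Phi_T(b)|\le\kappa\zeta\quad\text{for all }T,b.\tag{2}$$

**Lemma 8 (Transfer):** *Let $\Phi$ have a $(d',n',k')$-encoding. If $2\le d'\le d$, $k'\le k$ and $n'-k'\le n-k$, then $\mathrm{lp}_d(n,k)\ge\mathrm{rk}_+(\Phi)-1$.*

Proof:
We first build a $(d,n,k)$-encoding. Append $d-d'$ coordinates equal to 1, and scale all instances by one factor so that they lie in some cube $[1,R]^d$. Put $r=k-k'$ and $r'=n-n'-r$. For small $\rho>0$, add the points
$$\big(lR^d/\rho,\ (r+1-l)\rho,\ 1,\dots,1\big),\ l\in[r],\qquad\big(l\rho,\ R+r'+1-l,\ 1,\dots,1\big),\ l\in[r'].$$
The instances remain nondominated and keep a common type. Let $F$ be the first group of new points. If $A_0$ is the old part of a subset $A$, then
$$S(A)=S(A_0)+S(A\cap F)+\mathcal O(\rho).$$
Omitting a point of $F$ lowers the second term by at least $R^d\ge S(A_0)$. If no point of $F$ is omitted, then $|A_0|\le k'$. So for small $\rho$, conditions (1) and (2) hold with $V_T+S(F)$ and $2\zeta$.

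By Lemma 5, applied to the upper bounds in (1), $\Phi$ is a limit of matrices of nonnegative rank at most $\mathrm{lp}_d(n,k)+1$. This property passes to the limit: normalize one factor of each summand to have sum 1, and take a convergent subsequence. □

The next two results are needed only in Section 6.

**Theorem 9 (Planarity [20]):** *Suppose that the vertices of a graph carry three linear orders, and that no vertex precedes another in all three. If, for every edge, every other vertex precedes both of its ends in some order, then the graph is planar.*

**Theorem 10 (Separators [17]):** *The $s$ vertices of a planar graph can be partitioned into $B,A_1,A_2$ with $|B|\le\sqrt{8s}$, $|A_1|,|A_2|\le2s/3$, and no edge between $A_1$ and $A_2$.*

## 3 Preparation: A Matrix of Large Nonnegative Rank

Let $X\subseteq[q]^L$ be a nonempty set of words. For $b\in X$ and a tuple $T=(T_1,\dots,T_L)$ of subsets of $[q]$, call position $l$ a *hit* if $b_l\in T_l$. Let $h_T(b)$ be the number of hits, and define
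$$\Phi^X_T(b)=(h_T(b)-1)^2 .$$
This matrix has $|X|$ columns, so its nonnegative rank is at most $|X|$.

**Theorem 11:** *For every nonempty $X\subseteq[q]^L$, we have $\mathrm{rk}_+(\Phi^X)\ge|X|/(2^LL^2)$.*

Proof:
Write $\Phi^X_T(b)=\sum_{j=1}^ru_j(T)v_j(b)$ with nonnegative factors. Let $\Omega$ be the set of pairs $(T,b)$ without a hit, so that $|\Omega|=|X|2^{(q-1)L}$. Draw $(T,b,J)$ from $\Omega\times[r]$ with probability $u_J(T)v_J(b)/|\Omega|$. Since $\Phi^X=1$ on $\Omega$, the pair $(T,b)$ is uniform on $\Omega$. With $H$ for entropy and $I$ for mutual information,
$$\log|X|+(q-1)L=H(T,b)\le\log r+H(b\mid T,J)+H(T\mid b,J)+I(T;b\mid J).\tag{3}$$

*The conditional entropies.* Let $C_l=(J,b_1,\dots,b_{l-1},T_{l+1},\dots,T_L)$. Use the chain rule forwards for $b$ and backwards for $T$, and drop some conditions. This gives
$$H(b\mid T,J)+H(T\mid b,J)\le\sum_l\big(H(b_l\mid C_l)+H(T_l\mid C_l)\big).$$
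Fix a value of $C_l$. The absence of hits before $l$ is now a condition on $T$ alone, and the absence of hits after $l$ is a condition on $b$ alone. Let $u'$ and $v'$ be $u_J$ and $v_J$, set to zero where these conditions or the fixed values fail. The conditional law of $(T,b)$ is proportional to $u'(T)v'(b)\mathbf 1[b_l\notin T_l]$.

If $u'(T)v'(b)>0$ and $b_l\in T_l$, then there is exactly one hit. Then $\Phi^X_T(b)=0$, which contradicts $u_J(T)v_J(b)>0$. So every possible value of $T_l$ avoids every possible value of $b_l$. If $b_l$ has $z$ possible values, the two entropies sum to at most $\log z+q-z\le q-1$. Therefore
$$H(b\mid T,J)+H(T\mid b,J)\le(q-1)L.\tag{4}$$

*The mutual information.* Let $\sigma_j$ be the sum of $u_j(T)v_j(b)$ over all pairs, and let $\omega_j$ be the sum over $\Omega$. Given $J=j$, the law of $(T,b)$ is the product law $u_jv_j/\sigma_j$ conditioned on $\Omega$. Its relative entropy with respect to that product law is $\log(\sigma_j/\omega_j)$. Mutual information is at most the relative entropy with respect to any product law. Jensen's inequality and $\Phi^X\le L^2$ now give
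$$I(T;b\mid J)\le\sum_{j:\,\omega_j>0}\frac{\omega_j}{|\Omega|}\log\frac{\sigma_j}{\omega_j}\le\log\frac{L^2|X|2^{qL}}{|\Omega|}=L+2\log L.\tag{5}$$
Inserting (4) and (5) into (3) proves the claim. □

## 4 Lower Bounds in Three and Four Dimensions

In this section $X=[m]^t$. For a row $T$, put $f_i(\alpha)=\mathbf 1[\alpha\in T_i]-1/t$ and $F(b)=\sum_if_i(b_i)$. Then $|f_i|\le1$ and $\Phi^X_T(b)=F(b)^2$.

Both constructions start from $k$ nondominated *base points* and replace each by a *cluster* of nearby points. A *transversal* takes one point from each cluster. Every base point has positive exclusive volume. By continuity, for small enough clusters, every transversal is better than every other $k$-subset. It therefore suffices to check (1) on transversals.

### 4.1 Three dimensions

Let $e_1=(2,-1,-1)$, $e_2=(-1,2,-1)$ and $e_3=(-1,-1,2)$. The base points are
$$(R,R,R)+ie_1+je_2,\qquad i,j\in[2t+1],$$
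with $R$ large. They have equal coordinate sums and are thus nondominated. Call the point with indices $(i,j)$ *active* if $2\le i,j\le2t$ and $i,j$ are not both odd.

**Lemma 12:** *Move each active point $p$ to $z^p=p+y^p$ with $\|y^p\|_\infty<1/2$, and put $y^p=0$ for all other lattice points. With $S_0$ the hypervolume of the base points, the new hypervolume is*
$$S_0+\sum_p\Big(3\sum_ay^p_a+2\sum_{a<c}y^p_ay^p_c\Big)-\sum_p\sum_ay^p_a\sum_{c\ne a}y^{p+e_a}_c+\mathcal O(\|y\|^3).\tag{6}$$

Proof:
The derivative with respect to $y^p_1$ is the area of the part of $[0,z^p_2]\times[0,z^p_3]$ that is not covered by projections of points with larger first coordinate. Only base points $p+x$ with $x_1\ge0$ can matter.

Put $u=p+e_1$, $v=p-e_2$ and $w=p-e_3$. All three are base points. The point $z^v$ covers the strip with second coordinate at most $z^v_2$, and $z^w$ covers the strip with third coordinate at most $z^w_3$. Hence points with $x_2\le-3$ or $x_3\le-3$ cover nothing further.

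The coordinates of $x$ sum to zero and are congruent modulo 3. So the only nonzero vectors left are $e_1,2e_1,-e_2,-e_3$, and the projection for $2e_1$ lies inside that for $e_1$. The derivative is therefore
$$(z^p_2-z^v_2)(z^p_3-z^w_3)-(z^u_2-z^v_2)(z^u_3-z^w_3),$$
which equals
$$3+2(y^p_2+y^p_3)-y^u_2-y^u_3-y^v_2-y^w_3+\mathcal O(\|y\|^2).$$
The other two coordinates are symmetric. Integration gives (6). □

We now form the clusters. An active point carries a *row label* $\alpha\in[m]$ if $j$ is even, and a *column label* $\beta\in[m]$ if $i$ is even. A point with both labels is a *crossing*. The cluster has one member for each choice of labels, except that $\alpha=\beta$ is required when $i=j$. The member has the direction
$$\delta=(\alpha,\beta,-\alpha-\beta),\qquad\delta=(\alpha,-\alpha,0)\qquad\text{or}\qquad\delta=(-\beta,\beta,0),$$
according to whether it has both labels, only a row label, or only a column label.

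A *row link* is a pair of active points that differ by $e_1$, and a *column link* is a pair that differ by $e_2$. If the base point lies in $\nu$ row links and $\nu'$ column links, put
$$\gamma=\|\delta\|_2^2-\tfrac12(\nu\alpha^2+\nu'\beta^2)-\eta f_{j/2}(\alpha)f_{i/2}(\beta),\qquad\eta=\frac1{2t^2}.$$
Terms with an absent label are omitted. Number the members of all active clusters by distinct positive integers $\tau$, and let $M$ exceed $|\gamma|$ for all members and all $T$. For small $\varepsilon>0$, place the member at
$$p+\varepsilon\delta+\varepsilon^2\Big(\frac\gamma9(1,1,1)+M\tau\,(1,1,-2)\Big).$$
Inactive base points are clusters of size one.

Members of one cluster are nondominated, since their directions differ and have coordinate sum zero. For small $\varepsilon$, each comparison of coordinates is decided by $p$, then by $\delta$, and then by $\tau$, where $\tau=0$ for inactive points. So the order type does not depend on $T$.

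Apply (6) to a transversal. As the coordinates of $\delta$ sum to zero, there is no term of order $\varepsilon$, and the coefficient of $\varepsilon^2$ is
$$\sum_p\big(\gamma^p-\|\delta^p\|_2^2\big)+\sum_p\sum_a\delta^p_a\delta^{p+e_a}_a .$$
For $a=1$, the products are those of the row labels on the row links. For $a=2$, they are those of the column labels on the column links. For $a=3$ they vanish, because no two crossings differ by $e_3$. The hypervolume is thus $S_0-\varepsilon^2E+\mathcal O(\varepsilon^3)$, where
$$E=\frac12\sum_{\text{row links}}(\alpha-\alpha')^2+\frac12\sum_{\text{column links}}(\beta-\beta')^2+\eta\sum_{\text{crossings }(2i,2j)}f_j(\alpha)f_i(\beta).\tag{7}$$

If the labels differ on some link, then $E\ge\frac12-\eta t^2=0$. Otherwise row $2i$ and column $2i$ carry one common label $b_i$, and $E=\eta F(b)^2$. Call this transversal $A_b$. Letting $\varepsilon\to0$ gives an encoding of $\Phi^X$ with $V_T=S_0$, $\kappa=\eta\varepsilon^2$, $k'=(2t+1)^2$ and $n'-k'\le3t^2m^2$.

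**Theorem 13:** *For $529\le k\le n/2$, we have $\mathrm{lp}_3(n,k)\ge(n/k)^{\sqrt k/92}$.*

Proof:
Take $t=\lfloor\sqrt k/23\rfloor\ge\sqrt k/46$ and $m=\lceil8\sqrt{n/k}\,\rceil\le9\sqrt{n/k}$. Then $k'\le k$ and $3t^2m^2\le n/2$. Lemma 8 and Theorem 11 give the bound $(m/2)^t/t^2-1$. This is at least $(n/k)^{t/2}$, since $4^t\ge4t^2$. □

**Observation 14:**
In three dimensions, a bound of the same form holds for descriptions of the convex hull that depend on all coordinates. Let $N$ be the instance above with every $f_i$ replaced by zero, and let
$$P=\mathrm{conv}\{(\chi_A,S_N(A)):|A|=(2t+1)^2\},$$
where $\chi_A$ is the incidence vector. The last sum in (7) is linear in $\chi_A$. Subtracting $\eta\varepsilon^2$ times this sum from $S_N(A)$ gives, for each $T$, a linear function on $P$ that satisfies (1) and (2). By the Farkas and limit arguments of Section 2, for small $\varepsilon$, every polyhedron that projects onto $P$ needs at least $(m/2)^t/t^2-1$ inequalities.

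### 4.2 Four dimensions

Put $R=4t+2$. We choose $\varepsilon>0$ small, and then $\theta>0$ small in terms of $\varepsilon$. For $i\in[t]$ and $\alpha\in[m]$, define the planar points
$$s_i(\alpha)=\Big(4i-2+\varepsilon\alpha,\ R-4i+\frac{4+\theta f_i(\alpha)}{2+\varepsilon\alpha}\Big),$$
$$s_i'=(4i,\ R-4i),\qquad w_i=(4i-1,\ R-4i+1).$$
For $b\in[m]^t$, the points $s_i(b_i)$ and $s_i'$ form a staircase with three properties:

- The exclusive rectangle of $s_i(b_i)$ has area $4+\theta f_i(b_i)$.
- The uncovered part of $[0,R]^2$ has area $U-\theta F(b)$, for a constant $U$.
- Within that part, the points $w_i$ dominate disjoint rectangles of areas $1-\varepsilon b_i$.

Define $\rho_i(\alpha)\in(0,1)$ by
$$(4+\theta f_i(\alpha))\,R\,\rho_i(\alpha)=i+\theta Uf_i(\alpha)-\varepsilon\alpha+\tfrac12\varepsilon^2\alpha^2.\tag{8}$$
For each $i$ there are five clusters in $\mathbb R^4$. Two of them are
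$$\{(s_i(\alpha),\,R-\rho_i(\alpha),\,R):\alpha\in[m]\},\qquad\{(R-\rho_i(\alpha),\,R,\,s_i(\alpha)):\alpha\in[m]\}.$$
The other three are the single points $(s_i',R,R)$, $(R,R,s_i')$ and $(w_i,w_i)$.

At $\varepsilon=\theta=0$, the clusters collapse to $5t$ nondominated base points. Members of one cluster are nondominated because the points $s_i(\alpha)$ are. At $\theta=0$ and small $\varepsilon>0$, each coordinate whose formula involves $T$ differs from the same coordinate of all other points. So for small $\theta$ the order type does not depend on $T$.

**Theorem 15:** *Let $d\ge4$, $5\le k\le n/5$ and $t=\lfloor k/5\rfloor$. Then $\mathrm{lp}_d(n,k)\ge(n/k)^t/t^2-1$.*

Proof:
Consider a transversal with labels $b$ and $b'$ in the two families of clusters. If all $\rho_i$ were zero, its hypervolume would be
$$R^4-(U-\theta F(b))(U-\theta F(b'))+\sum_i(1-\varepsilon b_i)(1-\varepsilon b_i').$$
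Lowering the third coordinate of a point of the first family by $\rho_i$ removes the product of its exclusive rectangle with $(R-\rho_i,R]\times[0,R]$. No other point covers this set, and its volume is (8). The second family is symmetric, and all removed sets are disjoint. The hypervolume is therefore exactly
$$V-\theta^2F(b)F(b')-\frac{\varepsilon^2}2\sum_i(b_i-b_i')^2,\qquad V=R^4-U^2-t^2 .$$
For $b\ne b'$ and small $\theta$, this is less than $V$. For $b=b'$, it equals $V-\theta^2\Phi^X_T(b)$. We have an encoding with $k'=5t$ and $n'-k'=2t(m-1)$. Take $m=\lceil2n/k\rceil$, so that $2t(m-1)\le4n/5\le n-k$, and apply Lemma 8 and Theorem 11. □

Since $\log\binom nk=k\log(n/k)+\mathcal O(k)$, this bound is $\binom nk^{1/5-o(1)}$ as $k,n/k\to\infty$.

## 5 A Lower Bound Close to Enumeration

In Theorem 15, only one selected point in five carries independent information. To approach the exponent 1, almost every selected point must do so. We first give a general way to encode quadratic functions with a bounded number of auxiliary points. We then replace the copying of labels by a constraint with little redundancy.

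Consider variables $\alpha_1,\dots,\alpha_K\in[m]$. Below, $x_v$ denotes an arbitrary real function of $\alpha_v$, which may differ from term to term. We use three kinds of terms:

- A *unary term* is $\sum_vx_v$.
- A *product term* is $(\sum_{v\in P}x_v)(\sum_{v\in P'}x_v)$, for disjoint nonempty $P,P'\subseteq[K]$.
- A *matching term* is $\sum_{i=1}^sx_{u_i}x_{v_i}$, for $2s$ distinct indices $u_i,v_i$.

**Lemma 16:** *Let finitely many functions $\Psi_T:[m]^K\to\mathbb R_{\ge0}$ each be the sum of a unary term and $j$ product or matching terms, whose kinds and indices do not depend on $T$. Put $C=4j+3$. Then the matrix $(\Psi_T(\alpha))$ has a $(4C+2,\ Km+4^C,\ K+4^C)$-encoding.*

Proof:
We use $K$ clusters of $m$ *ordinary* points, so that transversals correspond to assignments $\alpha$. A *block* places all ordinary points in $[0,1]^4$, not necessarily nondominated. For a block $c$, let $U_c(A)$ be the volume of the part of $[0,1]^4$ that $A$ does not dominate.

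*Step 1: Monotone functions.* For large $M$, every function $x_v$ is the sum of the increasing function $x_v+M\alpha_v$ and the decreasing function $-M\alpha_v$. So a product or matching term splits into four terms, and a unary term into two, in which each function is monotone in a direction independent of $T$. After extracting a positive factor independent of $T$, we may also assume that $|x_v|<1$.

*Step 2: One block per term.* Given a list $v_1,\dots,v_s$ of clusters, associate with each member of cluster $v_i$ the numbers
$$\ell_{v_i}=\frac{2(s-i)+1+x_{v_i}}{2s+1},\qquad Y_i=\frac{s+1-i}s .$$
Whatever the labels, $\ell_{v_i}$ lies in $(0,1)$ and decreases with $i$. On a transversal, the *staircase* of the points $(1-\ell_{v_i},Y_i)$ leaves the area $\frac1s\sum_i\ell_{v_i}$ of the unit square uncovered.

- For a unary term, use a staircase on all clusters, followed by two coordinates equal to 1.
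- For a product term, give $P$ a staircase in coordinates 1, 2 and ones in coordinates 3, 4. Do the reverse for $P'$. Then $U_c$ is the product of the two uncovered areas.
- For a matching term, use $(1-\ell_{u_i},1,Y_i,1)$ and $(1,1-\ell_{v_i},Y_i,1)$. Slicing along the third coordinate gives $U_c=\frac1s\sum_i\ell_{u_i}\ell_{v_i}$.

Clusters that do not occur in the term are placed at the origin. On transversals, $U_c$ is in each case a positive multiple of the term plus a unary remainder. For a unary term the remainder is constant. By Step 1, the order type of each block does not depend on $T$.

Use $4j$ blocks for the product and matching terms. Use two more for the unary term of $\Psi_T$, corrected so as to cancel all remainders. The last block is the staircase on all clusters with $x_v=0$. Its uncovered volume is constant on transversals and larger on every other $K$-subset. Give it a sufficiently large weight. We obtain weights $\lambda_c>0$, independent of $T$, and constants $\gamma_T$ such that $G_T=\sum_c\lambda_cU_c$ satisfies
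$$G_T=\gamma_T+\Psi_T\ \text{ on transversals},\qquad G_T\ge\gamma_T\ \text{ on all $K$-subsets}.\tag{9}$$

*Step 3: Adding the blocks.* For small $\delta>0$, put $\delta_c=\delta\lambda_c^{1/4}$. Map block $c$ increasingly and affinely onto $[1-\delta_c,1]^4$. Concatenating the blocks places the ordinary points in $(0,1]^{4C}$.

Add $4^C$ *mask points*, one for each way to choose one coordinate in every block. The chosen coordinate of block $c$ is $1-\delta_c$, and all other coordinates are 1. The masks leave exactly $\bigcup_cE_c$ uncovered, where $E_c$ is the part of the unit cube in which all four coordinates of block $c$ exceed $1-\delta_c$.

Let $E_c'\subseteq E_c$ be the part in which all coordinates of every other block $c'$ are at most $1-\delta_{c'}$. The sets $E_c'$ are disjoint, and $E_c\setminus E_c'$ has volume $\mathcal O(\delta^5)$. Within $E_c'$, domination by an ordinary point is decided by block $c$ alone. Hence the masks and a set $A$ of ordinary points together have hypervolume
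$$1-\delta^4G_T(A)+\mathcal O(\delta^5).\tag{10}$$

*Step 4: Forcing the masks.* Append two coordinates. The $i$-th ordinary point receives $(1-i\delta^5,\ 1-(Km+1-i)\delta^5)$. The $l$-th mask receives $(2l+1,\ 2(4^C-l)+3)$.

The dominated volume with the two new coordinates in $[0,1]^2$ is at most 1. If all masks are selected, it is still given by (10). The remaining dominated volume depends only on the selected masks. Let $S^*$ be its value when all are selected. Each mask contributes at least $4\prod_c(1-\delta_c)\ge2$ to $S^*$ exclusively, so a subset that omits a mask has hypervolume at most $S^*-1$. By (9) and (10), conditions (1) and (2) hold for small $\delta$, with $V_T=S^*+1-\delta^4\gamma_T$ and $\kappa=\delta^4$.

The new coordinates make any two ordinary points, and any two masks, incomparable. A mask exceeds an ordinary point in the new coordinates and is smaller in one coordinate of the last block. So the instances are nondominated. In each block coordinate the masks take extreme values, so the order type remains independent of $T$. □

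**Theorem 17 (Main Result):** *Fix an integer $q\ge9$ and a dimension $d\ge11q^4$. As $k\to\infty$ and $n/k\to\infty$,*
$$\mathrm{lp}_d(n,k)\ge\binom nk^{1-3/\log q-o(1)}.$$

Proof:
Put $g=q^2$. Use $K=gt$ variables, indexed by $(a,i)\in[g]\times[t]$, where $a$ is the *group* of the variable. Each variable takes values in $[q]^s$, which we identify with $[m]$ for $m=q^s$. An assignment is thus a word $b=(b_{ail})$ of length $L=gts$.

Let $X$ be the set of words in which, for every $(i,l)$, each symbol occurs exactly $q$ times among $b_{1il},\dots,b_{gil}$. Words in $[q]^g$ have at most $(g+1)^q\le4^g$ different histograms, and the uniform histogram is the most frequent. Hence $|X|\ge(q/4)^L$, and Theorem 11 gives
$$\mathrm{rk}_+(\Phi^X)\ge(q/8)^L/L^2.\tag{11}$$

Let $h_a=\sum_{i,l}\mathbf 1[b_{ail}\in T_{ail}]$ count the hits in group $a$. The square $h_a^2$ is not a product term. On $X$, however, $h_a$ can be read off from the other groups, since it equals
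$$\tilde h_a=\sum_{i,l}\Big(q|T_{ail}|-\sum_{c\ne a}\mathbf 1[b_{cil}\in T_{ail}]\Big).$$
Therefore the function
$$\Psi_T'=1-2\sum_ah_a+\sum_ah_a\Big(\tilde h_a+\sum_{c\ne a}h_c\Big)$$
agrees with $\Phi^X_T$ on $X$. It is the sum of a unary term and $g$ product terms.

Outside $X$, the function $\Psi_T'$ may be negative, so we add a penalty. For $\alpha\in[q]^s$, put
$$e(\alpha)=\sum_{l=1}^s(g+1)^{(l-1)q+\alpha_l},\qquad e^*=q\sum_{y=1}^{sq}(g+1)^y,$$
and let
$$\Pi=\sum_{i=1}^t\Big(\sum_{a=1}^ge(b_{ai1},\dots,b_{ais})-e^*\Big)^2 .$$
The sum over $a$ produces no carries in base $g+1$, so its digits are the histograms. Thus $\Pi=0$ on $X$ and $\Pi\ge1$ elsewhere. Expanding the squares writes $\Pi$ as a unary term plus $\binom g2$ matching terms.

For large $M$, the functions $\Psi_T=\Psi_T'+M\Pi$ are nonnegative and agree with $\Phi^X_T$ on $X$. Lemma 16, with $j=g(g+1)/2$, gives an encoding of $\Phi^X$ in dimension $8g(g+1)+14\le11q^4$. The number $4^C$ of masks depends only on $q$.

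Take $t=\lfloor(k-4^C)/g\rfloor$ and $s=\lfloor\log(n/k)/\log q\rfloor$. Then $K+4^C\le k$ and $K(m-1)\le n-k$, so Lemma 8 applies. Moreover,
$$L\log q=(1-o(1))\,k\log(n/k)=(1-o(1))\log\binom nk .$$
The claim follows from (11). □

## 6 Formulations from Separators

Fix an order type that has an instance, and identify each point with its vector of ranks in $[n]^d$. These vectors are nondominated, and no two share a coordinate. Call the elements of $[n]^d$ *cells*, and let $\Gamma(A)$ be the set of cells weakly below some point of $A$. An instance gives each cell a nonnegative weight, namely the product of the corresponding coordinate gaps. Then $S_N(A)$ is the weight of $\Gamma(A)$.

We turn a recursion into a linear program in the manner of [18]. A *task* $(W,s)$ consists of a set of cells and a budget. An *option* for this task selects a set $B$ of at most $s$ points and *collects* $W\cap\Gamma(B)$. It may create two child tasks $(W_1,s_1)$ and $(W_2,s_2)$, where $W_1,W_2\subseteq W\setminus\Gamma(B)$ are disjoint and $|B|+s_1+s_2\le s$.

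Consider a finite tree of tasks and options with root $([n]^d,k)$. A *strategy* picks one option at the root and one at every child task of a picked option.

**Lemma 18:** *Suppose that for every $k$-subset $A$ some strategy collects exactly $\Gamma(A)$. Then there is a formulation whose size is the number of options.*

Proof:
Use one nonnegative variable per option. The variables of a task must sum to the variable of its parent option, or to 1 at the root. The objective coefficient of an option is the weight it collects.

Picking options from the root downwards, with probabilities proportional to the variables, shows that every feasible point is a convex combination of strategies. A strategy selects at most $k$ points and collects only cells below them, each at most once. So its value is at most the optimum. Let $x^A$ be a strategy that collects $\Gamma(A)$. □

An option *fits* a partition $A=B\cup A_1\cup A_2$ if it selects $B$, has $s_i=|A_i|$, and satisfies $(W\cap\Gamma(A_i))\setminus\Gamma(B)\subseteq W_i$ for $i=1,2$. If its children then collect the sets $W_i\cap\Gamma(A_i)$, the total collected is $W\cap\Gamma(A)$.

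The next proof is an order-based version of the separator recursion in [4].

**Theorem 19:** *For $1\le k\le n$, we have $\mathrm{lp}_3(n,k)\le n^{\mathcal O(\sqrt k)}$.*

Proof:
The complement of $\Gamma(B)$ has at most $2|B|+1$ minimal cells (see also [9]). To see this, sweep the third coordinate downwards. The planar slice of the complement starts with one minimal element. Inserting a point $p$ creates at most two new ones, since each has first coordinate $p_1+1$ or second coordinate $p_2+1$. Distinct minimal cells project to distinct elements of this kind.

A task with budget 0 has the single option $B=\emptyset$. A task $(W,s)$ with $s\ge1$ has one option for each choice of

- a set $B$ with $|B|\le\sqrt{8s}$,
- budgets $0\le s_1,s_2\le2s/3$ with $|B|+s_1+s_2=s$, and
- a set $M$ of minimal cells of the complement of $\Gamma(B)$.

The set $W_1$ consists of the cells of $W\setminus\Gamma(B)$ weakly above a member of $M$, and $W_2$ is the rest of $W\setminus\Gamma(B)$. A task has $n^{\mathcal O(\sqrt s)}$ options and budgets decrease geometrically, so the tree has size $n^{\mathcal O(\sqrt k)}$.

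By Lemma 18 and induction, it remains to fit an option to some partition of a given $s$-subset $A$. Let $p\wedge p'$ denote the coordinatewise minimum. Join $p,p'\in A$ if no point of $A$ exceeds $p\wedge p'$ in all coordinates. This graph is planar by Theorem 9. Take $B,A_1,A_2$ from Theorem 10.

The points of $A$ weakly above any given cell induce a connected subgraph. Indeed, if two of them, $p$ and $p'$, are not adjacent, then some $r\in A$ exceeds $p\wedge p'$ in all coordinates. Both $p\wedge r$ and $r\wedge p'$ lie above $p\wedge p'$ and have a larger coordinate sum. Downward induction on this sum gives a path. It follows that $\Gamma(A_1)\cap\Gamma(A_2)\subseteq\Gamma(B)$.

Let $M$ consist of those minimal cells that lie in $\Gamma(A_1)$. Every cell of $\Gamma(A_1)\setminus\Gamma(B)$ is weakly above a member of $M$. No cell of $\Gamma(A_2)$ is, since that member would lie in $\Gamma(A_1)\cap\Gamma(A_2)$ but not in $\Gamma(B)$. So this option fits. □

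**Corollary 20:** *For fixed $\varepsilon>0$ and $529\le k\le\min\{n/2,\,n^{1-\varepsilon}\}$, we have $\mathrm{lp}_3(n,k)=n^{\Theta(\sqrt k)}$.*

Finally, the exponent in Theorem 17 cannot be raised to 1 in any fixed dimension. The proof uses a point with two well-filled opposite orthants, a notion studied for the plane in [6].

**Theorem 21:** *For every fixed $d\ge2$ there is $c_d>0$ such that $\mathrm{lp}_d(n,k)\le\binom nk^{1-c_d+o(1)}$ as $k,n/k\to\infty$.*

Proof:
Put $R=2^{2^{d-1}}+1$ and $c_d=2^{-d}R^{-3}$. By $d-1$ applications of the Erdős–Szekeres theorem [10], any $R$ points contain a triple that is monotone in every coordinate. So a $k$-subset $A$ with $k\ge R$ contains at least $\binom k3/\binom R3\ge(k/R)^3$ such triples.

For $r\in A$ and $I\subseteq[d]$, let $A(r,I)$ be the set of points of $A\setminus\{r\}$ that exceed $r$ exactly in the coordinates in $I$. Classify the triples by their middle point and their directions. Some $r$ and $I$ then satisfy
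$$|A(r,I)|\cdot|A(r,[d]\setminus I)|\ge c_dk^2 .$$
Hence these two sets contain subsets $A_1$ and $A_2$ of size $s=\lceil c_dk\rceil$.

Give the root one option for each $(B,r,I)$ with $|B|=k-2s$ and $r\in B$. Let $W_1$ consist of the cells outside $\Gamma(B)$ that exceed $r$ in some coordinate in $I$. Let $W_2$ consist of the other cells outside $\Gamma(B)$. Each child has budget $s$ and one childless option per $s$-subset.

Take $B=A\setminus(A_1\cup A_2)$. A cell outside $\Gamma(B)$ exceeds $r$ in some coordinate. For a cell of $\Gamma(A_1)$ all such coordinates lie in $I$, and for a cell of $\Gamma(A_2)$ none does. So the option $(B,r,I)$ fits. By Lemma 18 and $\binom nj\le e^k(n/k)^j$, there is a formulation of size at most
$$2^dk\binom n{k-2s}\Big(1+2\binom ns\Big)\le2^{\mathcal O(k)}(n/k)^{k-s}.\qquad\square$$

## 7 Conclusion

Among exact order-based formulations, the planar program of Kuhn et al. has the optimal order of size for $2\le k\le n/2$. In three dimensions, no polynomial number of additional inequalities or arcs repairs either of their formulations within this model. For large $k$ and $n/k$, and a large enough fixed dimension, no such formulation improves on the exponent of enumeration by more than $\varepsilon$.

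Several questions remain. The best exponent of $\binom nk$ in dimension $d$ lies between $1-\mathcal O(1/\log d)$ and $1-2^{-\mathcal O(2^d)}$, and its value is unknown already for $d=4$. For $d=3$ and $k=\lfloor n/2\rfloor$, our bounds differ by a factor $\log n$ in the exponent. Apart from Observation 14, the lower bounds do not cover constraints that depend on the coordinates themselves. They also concern exact formulations only, and the size needed for a constant relative error is open.

## References

[1] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation Algorithms for Geometric Maximum Coverage. arXiv:2607.29160, 2026.

[2] G. Braun and S. Pokutta. Common Information and Unique Disjointness. In *Proceedings of FOCS*, 2013.

[3] M. Braverman and A. Moitra. An Information Complexity Approach to Extended Formulations. In *Proceedings of STOC*, 2013.

[4] K. Bringmann, S. Cabello, and M. T. M. Emmerich. Maximum Volume Subset Selection for Anchored Boxes. In *Proceedings of SoCG*, 2017. arXiv:1803.00849.

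[5] K. Bringmann, T. Friedrich, and P. Klitzke. Two-dimensional Subset Selection for Hypervolume and Epsilon-Indicator. In *Proceedings of GECCO*, 2014.

[6] H. Brönnimann, J. Lenchner, and J. Pach. Opposite-Quadrant Depth in the Plane. *Graphs and Combinatorics*, 23, 2007.

[7] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate Constraint Satisfaction Requires Large LP Relaxations. *Journal of the ACM*, 63(4), 2016.

[8] S. Chi and J. Lian. A Deterministic $O(n\log n)$ Algorithm for Fixed-Link Shortest Paths in Concave Monge Graphs. arXiv:2611.37194, 2026.

[9] K. Dächert and K. Klamroth. A Linear Bound on the Number of Scalarizations Needed to Solve Discrete Tricriteria Optimization Problems. *Journal of Global Optimization*, 61(4), 2015.

[10] P. Erdős and G. Szekeres. A Combinatorial Problem in Geometry. *Compositio Mathematica*, 2, 1935.

[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential Lower Bounds for Polytopes in Combinatorial Optimization. *Journal of the ACM*, 62(2), 2015.

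[12] J. Gajarský, P. Hliněný, and H. R. Tiwary. Parameterized Extension Complexity of Independent Set and Related Problems. *Discrete Applied Mathematics*, 248, 2018.

[13] E. Gorbachev and M. Künnemann. Combinatorial Designs Meet Hypercliques: Higher Lower Bounds for Klee's Measure Problem and Related Problems in Dimensions $d\ge4$. In *Proceedings of SoCG*, 2023.

[14] A. P. Guerreiro, V. Manquinho, and J. R. Figueira. Exact Hypervolume Subset Selection through Incremental Computations. *Computers & Operations Research*, 136, 2021.

[15] V. Kaibel and S. Weltge. A Short Proof that the Extension Complexity of the Correlation Polytope Grows Exponentially. *Discrete & Computational Geometry*, 53(2), 2015.

[16] T. Kuhn, C. M. Fonseca, L. Paquete, S. Ruzika, and J. R. Figueira. Hypervolume Subset Selection in Two Dimensions: Formulations and Algorithms. Preprint, May 2014. A later version appeared in *Evolutionary Computation*, 24(3), 2016.

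[17] R. J. Lipton and R. E. Tarjan. A Separator Theorem for Planar Graphs. *SIAM Journal on Applied Mathematics*, 36(2), 1979.

[18] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral Characterization of Discrete Dynamic Programming. *Operations Research*, 38(1), 1990.

[19] D. Marx. On the Optimality of Planar and Geometric Approximation Schemes. In *Proceedings of FOCS*, 2007.

[20] W. Schnyder. Planar Graphs and Poset Dimension. *Order*, 5(4), 1989.

[21] M. Yannakakis. Expressing Combinatorial Optimization Problems by Linear Programs. *Journal of Computer and System Sciences*, 43(3), 1991.
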